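# Turing's Formula under Slow Variation: A Threshold at Lognormal Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turing's formula of any order is known to be consistent and asymptotically normal in relative error for every distribution that is regularly varying with index $\alpha\in(0,1]$. We determine how far this extends to $\alpha=0$, where the number of letters with probability at least $1/x$ is asymptotic to an unbounded slowly varying function $\ell(x)$. For each order, we give necessary and sufficient conditions on $\ell$ for consistency, and for asymptotic normality, to hold for every such distribution. When the condition for consistency fails, no other estimator is consistent for all of them either. For $\ell(x)=\exp\{(\log x)^\gamma\}$ with $\gamma\in(0,1)$, each condition holds if and only if $\gamma\ge1/2$. For a class of smooth $\ell$ below this threshold, we find, with the exact constant, how closely the number of letters must follow $\ell$ to restore both properties.

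AMS 2020 subject classifications: 62G20; 62G32

Keywords: asymptotic normality; consistency; lower bounds; missing mass; slow variation; Turing's formula

## 1 Introduction

A sample of categorical data seldom contains every category. The total probability of the absent categories is the missing mass, and its standard estimator is Turing's formula, published by Good [10]. See [8] for a review of its applications. We first fix the setting.

Let $\mathcal P=(p_1,p_2,\dots)$ be a distribution with infinite support on an alphabet $\mathcal A=(a_1,a_2,\dots)$. Write $y_{k,n}$ for the number of occurrences of $a_k$ among $n$ independent draws from $\mathcal P$. For an integer $r\ge0$ set
$$N_{r,n}=\sum_k1_{[y_{k,n}=r]},\qquad \pi_{r,n}=\sum_kp_k1_{[y_{k,n}=r]}.$$
Thus $\pi_{0,n}$ is the missing mass. Turing's formula of order $r$ and its relative error are
$$T_{r,n}=\frac{r+1}{n-r}N_{r+1,n},\qquad R_{r,n}=\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}}.$$
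The tail of $\mathcal P$ is described by the counting function $V(x)=\#\{k:p_k\ge1/x\}$. Following [12, 9], we write $\mathcal P\in\mathcal{RV}_\alpha(\ell)$ if $V(x)\sim x^\alpha\ell(x)$ as $x\to\infty$, where $\ell$ is slowly varying.

Ohannessian and Dahleh [14] proved that $R_{r,n}\to0$ when $\alpha\in(0,1)$. Grabchak and Zhang [11] proved consistency and asymptotic normality for all $\alpha\in(0,1]$, whatever $\ell$ may be. Their Remark 5 leaves open when asymptotic normality holds for $\alpha=0$. This index includes lognormal, Weibull, and geometric tails.

Three kinds of results bear on this case. The first are negative. Consistency fails for some geometric distributions [14], and Mossel and Ohannessian [13] showed that no estimator of the missing mass is consistent on a family of perturbed geometric distributions, see also [1]. For that family, $\ell$ is a multiple of $\log x$.

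The second kind assume de Haan's condition, namely $V(tx)-V(x)\sim\ell_0(x)\log t$ for $t>1$, with $\ell_0$ slowly varying and tending to infinity. Then $T_{0,n}$ is consistent [4] and the counts $N_{r,n}$, $r\ge 1$, are asymptotically normal [2]. This assumption prescribes the local spacing of the probabilities.

The third kind are necessary and sufficient conditions of Lindeberg type for asymptotic normality. They are given in [15] for $r=0$ and in [7] for general $r$, where they are verified for large classes of regularly varying distributions. They involve sums over the individual $p_k$ whose size, when $\alpha=0$, is not determined by $\ell$.

In this paper we find exactly those $\ell$ for which consistency and asymptotic normality hold on all of $\mathcal{RV}_0(\ell)$, and exactly those for which they hold somewhere in it. On the scale $\ell(x)=\exp\{(\log x)^\gamma\}$, the first boundary lies at $\gamma=1/2$, which corresponds to lognormal tails. Below it, every estimator misses by arbitrarily large factors, with probability bounded away from zero, for some fixed distribution in the class and infinitely many $n$. This carries the impossibility theorem of [13] from logarithmic $\ell$ to every unbounded slowly varying $\ell$ for which it is true, and to every order.

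Section 2 states these results and Section 3 examines their conditions. In Section 4, under a smoothness assumption on $\ell$, we find the sharp bound on $V-\ell$ that restores the positive results below the threshold. Section 5 contains the proofs.

We use the following conventions. The function $\ell:[1,\infty)\to(0,\infty)$ is always slowly varying, continuous, nondecreasing, and unbounded. This loses no generality, since an unbounded slowly varying $V$ is asymptotic to such a function. Explicit formulas for $\ell$ are meant for large $x$. We write $L=\log\ell$ and $s=r+1$. An expression containing a zero denominator is given the value $\infty$.

## 2 Main Results

Define
$$\Phi_m(t)=\sum_k\frac{(tp_k)^m}{m!}e^{-tp_k},\qquad h_{r,n}=\frac{\sqrt s\,\Phi_s(n)}{\sqrt{s\Phi_s(n)+(s+1)\Phi_{s+1}(n)}},$$
and
$$Z_{r,n}=\frac{\sqrt s\,N_{s,n}}{\sqrt{sN_{s,n}+(s+1)N_{s+1,n}}}\,R_{r,n}.$$
The two properties of interest are consistency,
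$$R_{r,n}\xrightarrow{p}0,\tag{1}$$
and asymptotic normality,
$$h_{r,n}R_{r,n}\xrightarrow{d}N(0,1)\quad\text{and}\quad Z_{r,n}\xrightarrow{d}N(0,1).\tag{2}$$
Our starting point is the following result from Section 4 of [11].

**Lemma 1.** *If $\mathcal P\in\mathcal{RV}_\alpha(\ell')$ for some $\alpha\in(0,1]$ and some slowly varying $\ell'$, then (1) and (2) hold for every $r\ge0$.*

Our negative results take two forms. We say that *normality fails* at order $r$ for $\mathcal P$ if $Z_{r,n}$ does not converge to $N(0,1)$, and neither does $h_nR_{r,n}$ for any deterministic sequence $h_n>0$.

We say that a class of distributions is *unlearnable* at order $r$ if, for every sequence of estimators $\hat\pi_n:\mathcal A^n\to\mathbb R$, the class contains a distribution for which
$$\limsup_{n\to\infty}P\left(\pi_{r,n}>0,\ \frac{\hat\pi_n}{\pi_{r,n}}\notin[1/K,K]\right)\ge\frac1{2e^2r!}\quad\text{for every }K>1.\tag{3}$$
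The estimators may depend on the class and may use the labels of the letters.

For $j\in\{0,1,2\}$ let
$$w_{r,j}(x)=\ell(x)^{1/s}L(x)^{1-j/s}.$$
We call the following Condition $B_{r,j}$:
$$\liminf_{x\to\infty}\frac{\ell\big(x\,w_{r,j}(x)\big)}{\ell(x)}>1.$$

**Theorem 1.** *Fix an integer $r\ge0$.*

1. *If Condition $B_{r,1}$ holds, then (1) holds for every $\mathcal P\in\mathcal{RV}_0(\ell)$. Otherwise, $\mathcal{RV}_0(\ell)$ is unlearnable at order $r$.*
2. *If Condition $B_{r,2}$ holds, then (2) holds for every $\mathcal P\in\mathcal{RV}_0(\ell)$. Otherwise, normality fails at order $r$ for some $\mathcal P\in\mathcal{RV}_0(\ell)$.*

*Proof.* See Section 5. □

For the missing mass, the two conditions read
$$\liminf_{x\to\infty}\frac{\ell(x\ell(x))}{\ell(x)}>1\qquad\text{and}\qquad\liminf_{x\to\infty}\frac{\ell\big(x\ell(x)/\log\ell(x)\big)}{\ell(x)}>1.$$
We next ask when Turing's formula works for at least one member of the class.

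**Theorem 2.** *If $\ell(x)/\log x\to\infty$, then some $\mathcal P\in\mathcal{RV}_0(\ell)$ satisfies (1) and (2) for every $r\ge0$. Otherwise, for every $\mathcal P\in\mathcal{RV}_0(\ell)$ and every $r\ge0$, (1) is false and normality fails.*

*Proof.* See Section 5. □

For smooth $\ell$, Theorem 1 can usually be applied by computing one derivative.

**Corollary 1.** *Assume that $\ell$ is continuously differentiable for large $x$, and let $\rho(x)=x\ell'(x)L(x)/\ell(x)$.*

1. *If $\liminf_{x\to\infty}\rho(x)>0$, then (2) holds for every $\mathcal P\in\mathcal{RV}_0(\ell)$ and every $r\ge0$. Further, $h_{r,n}=\ell(n)^{1/2+o(1)}$ and $R_{r,n}\to0$ almost surely.*
2. *If $\rho(x)\to0$, then, at every order, $\mathcal{RV}_0(\ell)$ is unlearnable and normality fails for one of its members.*

*Proof.* See Section 5. □

**Remark 1.** For $\ell(x)=\exp\{(\log x)^\gamma\}$ we have $\rho(x)=\gamma(\log x)^{2\gamma-1}$. If the $p_k$ are in decreasing order, then $V\sim\ell$ is equivalent to $\ell(1/p_k)\sim k$, that is, to
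$$p_k=\exp\{-(\log k+o(1))^{1/\gamma}\}.$$
So $\gamma=1/2$ is the lognormal case. At every order we obtain the following picture.

| $\ell(x)$ | Members of $\mathcal{RV}_0(\ell)$ satisfying (1) and (2) | Unlearnable |
|---|---|---|
| $(\log x)^d$, $0<d\le1$ | none | yes |
| $(\log x)^d$, $d>1$ | some | yes |
| $\exp\{(\log x)^\gamma\}$, $0<\gamma<1/2$ | some | yes |
| $\exp\{(\log x)^\gamma\}$, $1/2\le\gamma<1$ | all | no |

## 3 Discussion

We now explain where Condition $B_{r,j}$ comes from and show that its logarithmic factors matter. The condition enters the positive results through the following bound.

**Lemma 2.** *Let $j\in\{0,1,2\}$. If Condition $B_{r,j}$ holds, then $\Phi_s(n)/L(n)^j\to\infty$ for every $\mathcal P\in\mathcal{RV}_0(\ell)$.*

*Proof.* See Section 5. □

**Remark 2.** The idea behind the negative results is as follows. If $\ell$ hardly changes between $x$ and $z$, then $V\sim\ell$ permits a block of $\ell(x)^{1-o(1)}$ letters of probability $1/x$, followed by a gap down to probability $1/z$. Near the sample size $n=xL(x)$, the number of block letters seen exactly $r$ times is approximately Poisson with mean one. Each adds about $L(x)$ to $n\pi_{r,n}$. The letters beyond the gap add an amount of order at most $\ell(x)(n/z)^s$. They must contribute more than $L(x)$ to make the Poisson term negligible in relative error, and more than $L(x)^2$ to hide it in their own fluctuations. Solving $\ell(x)(n/z)^s=L(x)^j$ gives $z=xw_{r,j}(x)$.

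Blocks of equal probabilities are a classical source of irregular behavior in occupancy problems, see [12, 2]. For a uniform distribution that changes with $n$, the failure of Lindeberg's condition at a similar sample size appears in Example 3 of [15].

**Remark 3.** The relation $\ell(x\ell(x)^a)\sim\ell(x)$ and its connection with $\rho(x)\to0$ go back to Bojanić and Seneta [6], see also Section 2.3 of [5], where it is used to invert regularly varying functions. By Theorem 1, the missing mass is unlearnable on $\mathcal{RV}_0(\ell)$ precisely when this relation, with $a=1$, holds along some sequence tending to infinity.

**Lemma 3.** *For any $a\in(0,1]$ and $b\in\mathbb R$, there is an $\ell$ for which Condition $B_{r,j}$ holds if and only if either $1/s>a$, or $1/s=a$ and $1-j/s>b$.*

*Proof.* See Section 5. □

**Remark 4.** Taking $a=1/s$ and $b=1-2/s$ gives a class on which $T_{r,n}$ is always consistent but not always asymptotically normal.

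Taking $a=1$ and $b=0$ gives a class that is unlearnable at order $0$, although $\mathrm E[N_{1,n}]\to\infty$ for each of its members, by Lemma 2 and Lemma 4 below. Corollary 5.3 of [4] proves consistency when $\mathrm E[N_{1,n}]\to\infty$ and $\mathrm E[N_{2,n}]/\mathrm E[N_{1,n}]$ is bounded. The second hypothesis therefore cannot simply be omitted, as it is in Section 3.2 of the preprint [13].

## 4 Slow Variation with a Remainder

Below the threshold, $V\sim\ell$ is not enough, and we ask how small $V-\ell$ must be. Assume that $\ell$ is continuously differentiable for large $x$, and that $\ell_0(x)=x\ell'(x)$ satisfies
$$\ell_0(x)\to\infty\quad\text{and}\quad\frac{\ell_0\big(x\ell_0(x)^a\big)}{\ell_0(x)}\to1\ \text{ locally uniformly in }a\in\mathbb R.\tag{4}$$
This holds for the two middle rows of the table in Remark 1. For $c\ge0$, let $\mathcal{RV}_0(\ell;c)$ consist of those $\mathcal P$ with
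$$\limsup_{x\to\infty}\frac{|V(x)-\ell(x)|}{\ell_0(x)\log\ell_0(x)}\le c.$$
By (4), for every $a>0$,
$$\ell(x)\ge\ell(x)-\ell(x\ell_0(x)^{-a})\sim a\,\ell_0(x)\log\ell_0(x).$$
Hence $\mathcal{RV}_0(\ell;c)\subset\mathcal{RV}_0(\ell)$.

**Theorem 3.** *Assume (4) and fix an integer $r\ge0$.*

1. *If $c<\frac1{2(r+1)}$, then (1) and (2) hold for every $\mathcal P\in\mathcal{RV}_0(\ell;c)$.*
2. *If $c\ge\frac1{2(r+1)}$, then, at order $r$, $\mathcal{RV}_0(\ell;c)$ is unlearnable and normality fails for one of its members.*

*Proof.* See Section 5. □

**Remark 5.** For Weibull tails, take $\ell(x)=(\log x)^{1/\tau}$ with $\tau\in(0,1)$, so that $\ell_0=\ell^{1-\tau}/\tau$. Put the probabilities in decreasing order and write
$$p_k=k^{\varepsilon_k}e^{-k^\tau}.$$
Since $V(x)=k$ for $1/p_k\le x<1/p_{k+1}$, membership in $\mathcal{RV}_0(\ell;c)$ means that
$$\limsup_{k\to\infty}\frac{|\ell(1/p_k)-k|}{k^{1-\tau}\log k}\le\frac{c(1-\tau)}\tau,$$
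or equivalently $\limsup|\varepsilon_k|\le c(1-\tau)$. For example, when $\tau=1/2$, the estimator $T_{0,n}$ is consistent and asymptotically normal whenever $\limsup|\varepsilon_k|<1/4$. No estimator of the missing mass is consistent for all distributions with $\limsup|\varepsilon_k|\le1/4$.

## 5 Proofs

We start with five auxiliary lemmas. Letters of probability zero are discarded. We call $u_k=1/p_k$ the *position* of $a_k$, so that $V(x)=\#\{k:u_k\le x\}$, and we write $\lambda_k=np_k$. The constant $C$ may change from line to line.

In the *Poisson model*, the $y_{k,n}$ are replaced by independent Poisson variables with means $\lambda_k$, and all other notation is kept. The argument for the next lemma is that of Lemma 2.1 in [2].

**Lemma 4.** *The total variation distance between the laws of $(\min\{y_{k,n},r+3\})_{k\ge1}$ in the original and Poisson models tends to zero. The convergence is uniform over any family of distributions for which $\inf p_k>0$ for each $k$ and $\sup\sum_{k>K}p_k\to0$ as $K\to\infty$.*

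*Proof.* Fix $K$ and let $q=\sum_{k>K}p_k$. In the two models, $\sum_{k>K}y_{k,n}$ is binomial with parameters $(n,q)$ and Poisson with mean $nq$, respectively. These laws are within distance $q$ of each other [3]. Given this sum, $(y_{k,n})_{k>K}$ has the same law in both models. In both models, the first $K$ counts are all at least $r+3$ with probability tending to one, uniformly over the family. Now let $n\to\infty$ and then $K\to\infty$. □

Since $R_{r,n}$ and $Z_{r,n}$ are functions of these truncated counts, we may study their laws in the Poisson model. Write
$$W=n\pi_{r,n},\qquad D=sN_{s,n}-W=\sum_k\xi_k,\qquad \xi_k=s1_{[y_{k,n}=s]}-\lambda_k1_{[y_{k,n}=r]},$$
$$\sigma^2=s^2\Phi_s(n)+s(s+1)\Phi_{s+1}(n),\qquad\hat\sigma^2=s^2N_{s,n}+s(s+1)N_{s+1,n}.$$
In the Poisson model the $\xi_k$ are independent with mean zero, and
$$\mathrm E[W]=\mathrm E[sN_{s,n}]=s\Phi_s(n)\le n,\qquad\mathrm{Var}(W)\le\mathrm{Var}(D)=\sigma^2.$$
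Since $nT_{r,n}=sN_{s,n}+rsN_{s,n}/(n-r)$, we have
$$R_{r,n}=\frac{D+O_p(1)}W,\qquad h_{r,n}=\frac{s\Phi_s(n)}\sigma,\qquad Z_{r,n}=\frac{sN_{s,n}}{\hat\sigma}R_{r,n}.\tag{5}$$

Call a function $M:[1,\infty)\to(0,\infty)$ an *envelope* for $\mathcal P$ if $M(x)\to\infty$ and, for all $x,y\ge1$,
$$V(x)-V(x/2)\le CM(x),\qquad M(y)\le CM(x)\max\{x/y,y/x\}^{1/2}.\tag{6}$$
By Potter's bounds (Theorem 1.5.6 in [5]), every positive continuous slowly varying function on $[1,\infty)$ satisfies the second inequality, with any positive exponent in place of $1/2$. In particular, $\ell$ is an envelope for every $\mathcal P\in\mathcal{RV}_0(\ell)$.

**Lemma 5.** *Let $M$ be an envelope and fix an integer $m\ge0$. For $1\le x\le t$,*
$$\sum_{u_k\le x}(tp_k)^me^{-tp_k}\le CM(x)e^{-3t/(4x)}.\tag{7}$$
*If $m\ge1$, then for $z\ge1$,*
$$\sum_{u_k\ge z}p_k^m\le CM(z)z^{-m}.\tag{8}$$

*Proof.* For $i\ge0$, at most $C2^{i/2}M(x)$ positions lie in $(2^{-i-1}x,2^{-i}x]$. For each of them $tp_k\ge2^it/x$, so
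$$(tp_k)^me^{-tp_k}\le Ce^{-7tp_k/8}\le Ce^{-3t/(4x)}e^{-2^i/8}.$$
Summing over $i$ gives (7). Similarly, at most $C2^{i/2}M(z)$ positions lie in $(2^{i-1}z,2^iz]$, and each has $p_k^m\le(2^{i-1}z)^{-m}$. Summing gives (8). □

The next lemma is a convenient form of the Lindeberg argument of [15, 7].

**Lemma 6.** *Let $M$ be an envelope. If $\Phi_s(n)/\log M(n)\to\infty$, then (1) holds and, for large $n$,*
$$\frac{\Phi_s(n)}{C\log M(n)}\le h_{r,n}^2\le\Phi_s(n)\le CM(n).\tag{9}$$
*If $\Phi_s(n)/(\log M(n))^2\to\infty$, then (2) holds.*

*Proof.* Work in the Poisson model and let $b_n=2\log M(n)$. By (6) and (7) with $t=n$ and $x=n/b_n$,
$$\sum_{\lambda_k\ge b_n}\lambda_k^{s+1}e^{-\lambda_k}\le Cb_n^{1/2}M(n)^{-1/2}\to0.\tag{10}$$
Hence $(s+1)\Phi_{s+1}(n)\le b_n\Phi_s(n)+o(1)$, and so
$$s^2\Phi_s(n)\le\sigma^2\le Cb_n\Phi_s(n)=o(\Phi_s(n)^2).$$
This gives the first two inequalities in (9). The third is Lemma 5 with $x=z=t=n$. By Chebyshev's inequality, $W/(s\Phi_s(n))\xrightarrow{p}1$ and $D/\Phi_s(n)\xrightarrow{p}0$. Now (1) follows from (5).

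Under the stronger hypothesis, $\sigma/b_n\to\infty$. The only values of $\xi_k$ are $0$, $s$, and $-\lambda_k$. So, for any $\epsilon>0$ and large $n$, the sum $\sum_k\mathrm E[\xi_k^21_{[|\xi_k|>\epsilon\sigma]}]$ is at most the left side of (10). Lindeberg's theorem gives $D/\sigma\xrightarrow{d}N(0,1)$.

Both $N_{s,n}$ and $\hat\sigma^2$ are sums of independent, nonnegative, uniformly bounded variables, and their means diverge. Thus $N_{s,n}/\Phi_s(n)\xrightarrow{p}1$ and $\hat\sigma/\sigma\xrightarrow{p}1$. Now (2) follows from (5). □

We turn to the lower bounds. Let $j\in\{1,2\}$. We say that $\mathcal P$ has *gaps of type $(r,j)$* if $p_1\ge1/2$ and there are an envelope $M$, numbers $z_i>x_i\to\infty$, and positive integers $m_i$ such that:

- **(G1)** exactly $m_i$ letters have positions in $(x_i/2,z_i)$, and all of them are at $x_i$;
- **(G2)** $\log m_i\sim\log M(x_i)$;
- **(G3)** $x_i(\log m_i)/z_i\to0$ and $M(z_i)\big(x_i(\log m_i)/z_i\big)^s=o\big((\log m_i)^j\big)$.

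Gaps of type $(r,1)$ are also of type $(r,2)$.

**Lemma 7.** *If $\mathcal P$ has gaps of type $(r,2)$, then normality fails at order $r$.*

*Proof.* For large $i$, let $t_i$ be the largest solution of $m_it^re^{-t}/r!=1$. Put $n_i=\lceil x_it_i\rceil$ and $\mu_i=n_i/x_i$. Then
$$\mu_i\sim\log m_i,\qquad m_i\mu_i^re^{-\mu_i}/r!\to1.\tag{11}$$
Work in the Poisson model with $n=n_i$. Split the letters into the head ($u_k\le x_i/2$), the block ($u_k=x_i$), and the tail ($u_k\ge z_i$).

By (7) and (G2), the probability that some head letter has count at most $s+1$ is bounded by
$$CM(x_i)e^{-3\mu_i/2}\to0.\tag{12}$$

Let $J_i$ be the number of block letters with count $r$. By (11), $J_i$ converges in distribution to a Poisson variable with mean one. The numbers of block letters with counts $s$ and $s+1$ are binomial, with means asymptotic to $\mu_i/s$ and $\mu_i^2/(s(s+1))$. These means diverge, so each number divided by its mean tends to one in probability.

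For gaps of type $(r,j)$, (8) and (G3) give
$$\sum_{u_k\ge z_i}\lambda_k^s=o(\mu_i^j),\tag{13}$$
and $\lambda_k\le1$ throughout the tail when $i$ is large. The contributions of the tail to $W$ and to $sN_{s,n}$ have a common mean $\beta_i$, which is $o(\mu_i^2)$ by (13). Their variances are at most $s\beta_i$. The contribution of the tail to $\hat\sigma^2$ has mean at most $(s+1)\beta_i$.

Adding the three parts gives
$$sN_{s,n}=\mu_i+\beta_i+o_p(\mu_i),\qquad W=J_i\mu_i+\beta_i+o_p(\mu_i),\qquad\hat\sigma=\mu_i(1+o_p(1)).$$
The event $[J_i=2]$ has probability tending to $1/(2e)$. On it, by (5),
$$R_{r,n}=-\frac{\mu_i}{2\mu_i+\beta_i}(1+o_p(1)),\qquad Z_{r,n}=-\frac{\mu_i+\beta_i}{2\mu_i+\beta_i}(1+o_p(1)).$$
Let $U_i$ be either $Z_{r,n_i}$ or $h_{n_i}R_{r,n_i}$, where $h_n>0$ is deterministic. We have found constants $c_i<0$ with
$$\liminf_{i\to\infty}P(|U_i/c_i-1|<\epsilon)\ge\frac1{2e}\quad\text{for all }\epsilon>0.$$
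By Lemma 4 this also holds in the original model. Pass to a subsequence along which $c_i$ converges in $[-\infty,0]$. Then either $U_i$ is not tight, or every limit law of $U_i$ has an atom. Both exclude convergence to $N(0,1)$. □

As in [13], the next proof makes one hidden choice at each of infinitely many scales. Here the choice is whether a single letter of the block is much rarer than the others.

**Lemma 8.** *If $\mathcal P$ has gaps of type $(r,1)$, then the class of distributions whose counting functions are within $1$ of $V$ on $[2,\infty)$ is unlearnable at order $r$.*

*Proof.* Keep the notation of the previous proof. Passing to a subsequence, assume that
$$4<x_i<n_i<z_i\le x_{i+1}/2\quad\text{and}\quad n_{i+1}\ge(i+1)n_i.$$
Let $I_i$ be the set of indices of the $i$th block, and let $\theta=(\theta_i)$ with $\theta_i\in\{0\}\cup I_i$. Define $\mathcal P^\theta$ as follows. Whenever $\theta_i\ne0$, lower the probability of the letter with index $\theta_i$ from $1/x_i$ to $1/n_i$, and add the difference to $p_1$. The intervals $[x_i,n_i)$ are disjoint, so $\mathcal P^\theta$ belongs to the stated class. Lemma 4 applies uniformly in $\theta$.

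Make the $\theta_i$ independent, with $\theta_i=0$ with probability $1/2$ and $\theta_i$ uniform on $I_i$ otherwise.

Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. Every estimate below is uniform in those coordinates. Put $n=n_i$, let $Q_k$ be the law of the sample when $\theta_i=k$, and let $(q_l)$ be the letter probabilities when $\theta_i=0$. Positions continue to refer to $\mathcal P$. By (13) with $j=1$, we can choose $\eta_i\to0$ with
$$\sum_{u_l\ge z_i}(np_l)^s=o(\eta_i\mu_i).$$
For $k\in I_i$, let $E_k$ be the set of samples such that

- (a) $k$ is the only index $l$ with $u_l\le x_i$ and $y_{l,n}=r$;
- (b) $\sum_{u_l\ge z_i}nq_l1_{[y_{l,n}=r]}\le\eta_i\mu_i$;
- (c) $|y_{1,n}-nq_1|\le n^{2/3}$.

These sets are disjoint, and we claim that
$$Q_0\Big(\bigcup_{k\in I_i}E_k\Big)\to e^{-1}.\tag{14}$$
Requirement (c) holds with probability tending to one by Chebyshev's inequality. For (a) and (b) we use the Poisson model. Since $q_l\le p_l$ in the tail, (b) holds with probability tending to one by Markov's inequality. Unaltered head letters are handled by (12). There are at most $i$ altered head letters, including $a_1$, and for large $i$ each has mean count at least $i$. So the probability that one of them has count $r$ is at most $i^{r+1}e^{-i}\to0$. Finally, $P(J_i=1)\to e^{-1}$. This proves (14).

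We have $q_1\ge1/2$, and $\mu_i=O(\log n)$ because $m_i\le x_i$. By (a), (c), and (11), uniformly in $k\in I_i$ and $\omega\in E_k$,
$$\frac{Q_k(\omega)}{Q_0(\omega)}=\mu_i^{-r}\Big(1+\frac{\mu_i-1}{nq_1}\Big)^{y_{1,n}}\sim\mu_i^{-r}e^{\mu_i-1}\sim\frac{m_i}{e\,r!}.\tag{15}$$

For $\omega\in E_k$, we have $n\pi_{r,n}\ge\mu_i$ if $\theta_i=0$, whereas $1\le n\pi_{r,n}\le1+\eta_i\mu_i$ if $\theta_i=k$. Put
$$K_i=\Big(\frac{\mu_i}{1+\eta_i\mu_i}\Big)^{1/3}\to\infty.$$
For large $i$, the number $\hat\pi_n(\omega)$ cannot be within a factor $K_i$ of both values of $\pi_{r,n}$.

Let $f_i(\theta)$ be the probability under $\mathcal P^\theta$ that $\pi_{r,n}>0$ and $\hat\pi_n/\pi_{r,n}\notin[1/K_i,K_i]$. By (14) and (15), the average of $f_i$ over $\theta_i$ is at least
$$\frac12\sum_{k\in I_i}\sum_{\omega\in E_k}\min\Big\{Q_0(\omega),\frac{Q_k(\omega)}{m_i}\Big\}=\frac1{2e^2r!}+o(1).$$
Now average over the other coordinates. Since $0\le f_i\le1$, Fatou's lemma gives
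$$\mathrm E\Big[\limsup_if_i(\theta)\Big]\ge\limsup_i\mathrm E[f_i(\theta)]\ge\frac1{2e^2r!}.$$
Hence some $\theta$ has $\limsup_if_i(\theta)\ge1/(2e^2r!)$, and this $\mathcal P^\theta$ satisfies (3). □

Our examples are specified by their positions. If a collection of positions has counting function $F(x)=O(x^{1/2})$, then their reciprocals are summable. Discard finitely many so that the sum is at most $1/2$, and give the remaining mass to $a_1$. The *resulting distribution* has $p_1\ge1/2$ and $V=F+O(1)$. By the *positions of $\ell$* we mean the numbers $\min\{x\ge1:\ell(x)\ge k\}$, $k\ge1$. Their counting function is $\lfloor\ell\rfloor$.

*Proof of Lemma 2.* Write $w=w_{r,j}$, and choose $\delta>0$ so that the limit inferior in Condition $B_{r,j}$ exceeds $1+2\delta$. Fix $K\ge1$. By slow variation, $V(xw(x)/K)\sim\ell(xw(x))$. So, for large $x$,
$$V(xw(x)/K)-V(x)\ge\delta\ell(x).$$
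Take $x=2n/L(n)$. By (6), $\ell(x)\le\ell(n)\le C\ell(x)L(n)^{1/2}$, and hence $L(x)\sim L(n)$. The letters just counted satisfy
$$\frac{KL(n)}{2w(x)}\le\lambda_k\le\frac{L(n)}2.$$
The unimodal function $\lambda^se^{-\lambda}$ attains its minimum over this interval at an endpoint. Its value at the left endpoint is asymptotic to $(K/2)^sL(n)^j/\ell(x)$. Its value at the right endpoint is at least $\ell(n)^{-1/2}$, which is eventually larger. Thus
$$\liminf_{n\to\infty}\frac{\Phi_s(n)}{L(n)^j}\ge\frac{\delta(K/2)^s}{s!}.$$
Since $K$ is arbitrary, the lemma follows. □

*Proof of Lemma 3.* Start from a large value $\ell(1)$ and let $\ell$ grow according to $x\ell'/\ell=1/\log\log\ell$, with one exception. Each time $\ell$ reaches a power of $3$, it stays constant while $x$ is multiplied by $\ell^a(\log\ell)^b$. This function is unbounded, and it is slowly varying because $x\ell'/\ell\to0$.

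If neither alternative in the lemma holds, then $[x,xw_{r,j}(x)]$ lies inside a plateau whenever $x$ is the left end of a sufficiently late plateau. So Condition $B_{r,j}$ fails.

If one of the alternatives holds, there is a $\delta>0$ such that, for large $x$,
$$\log w_{r,j}(x)\ge aL(x)+(b+2\delta)\log L(x).$$
Suppose that $\ell(xw_{r,j}(x))\le2\ell(x)$. Then $[x,xw_{r,j}(x)]$ meets at most one plateau, whose length on the logarithmic scale is $aL(x)+b\log L(x)+O(1)$. On the rest of the interval, $L$ grows at rate at least $1/\log\log(2\ell(x))$ on that scale. It therefore gains at least $\delta$ when $x$ is large. So the limit inferior in Condition $B_{r,j}$ is at least $\min\{2,e^\delta\}>1$. □

*Proof of Theorem 1.* The positive statements follow from Lemmas 2 and 6 with $M=\ell$.

Suppose that Condition $B_{r,j}$ fails, where $j\in\{1,2\}$. Since $\ell$ is nondecreasing, there are $x_i\to\infty$ with $\ell(x_iw_{r,j}(x_i))\sim\ell(x_i)$. By slow variation, we can choose $A_i\to\infty$ so slowly that
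$$z_i=A_ix_iw_{r,j}(x_i)\quad\text{satisfies}\quad\ell(z_i)\sim\ell(x_i/2).$$
Pass to a subsequence with $x_{i+1}>2z_i$ and $\ell(x_{i+1})\ge2\ell(x_i)$.

Start from the positions of $\ell$. For each $i$, delete those in $(x_i/2,z_i)$ and insert $m_i=\lceil\ell(x_i)/L(x_i)\rceil$ positions at $x_i$. The $i$th step changes $o(\ell(x_i))$ positions. Because $\ell(x_i)$ grows at least geometrically, the first $i$ steps together change $o(\ell(x_i/2))$ positions. The resulting distribution is therefore in $\mathcal{RV}_0(\ell)$.

With $M=\ell$, (G1) and (G2) hold after dropping finitely many $i$. Further,
$$\ell(z_i)\Big(\frac{x_i\log m_i}{z_i}\Big)^s\sim\frac{\ell(x_i)L(x_i)^s}{A_i^s\,\ell(x_i)L(x_i)^{s-j}}=\frac{L(x_i)^j}{A_i^s},$$
which gives both parts of (G3). Now apply Lemma 8 if $j=1$ and Lemma 7 if $j=2$. □

*Proof of Theorem 2.* Suppose that $\ell(x)/\log x\to\infty$. We construct a smoothed version of $\ell$. For $v\ge0$ let
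$$f(v)=\ell(e^v),\qquad\phi(v)=\inf_{t\ge v}\Big(\frac{f(t)}{1+t}\Big)^{1/2},\qquad F_0(v)=f(v)+\int_0^v\phi(t)\,\mathrm dt,$$
and let $F_0(v)=0$ for $v<0$. The function $\phi$ increases to infinity. The integral is at most $v\phi(v)\le\sqrt{vf(v)}=o(f(v))$, so $F_0\sim f$. Define
$$g(y)=\frac14\int e^{-|y-v|/2}\,\mathrm dF_0(v),\qquad F(y)=\int_{-\infty}^yg(t)\,\mathrm dt=\frac14\int F_0(y+t)e^{-|t|/2}\,\mathrm dt.$$
For each $t$ we have $F_0(y+t)/F_0(y)\to1$ as $y\to\infty$. By Potter's bounds, this ratio is at most $Ce^{|t|/4}$ for $y\ge0$. So the integrals are finite, and $F\sim f$ by dominated convergence. We also have
$$g(y')\le e^{|y-y'|/2}g(y)\qquad\text{and}\qquad g(y)\ge\phi(y)/2\to\infty.$$

Let $\mathcal P\in\mathcal{RV}_0(\ell)$ be the distribution resulting from the positions of $F(\log x)$, and let $M(x)=g(\log x)$. For large $x$, the difference $V(x)-V(x/2)$ lies between two positive multiples of $M(x)$. Thus $M$ is an envelope. The letters with positions in $(n/2,n]$ show that $\Phi_s(n)\ge M(n)/C$. Lemma 6 now gives (1) and (2) for every $r$.

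For the converse, let $\mathcal P\in\mathcal{RV}_0(\ell)$. In the Poisson model $P(y_{k,n}=s)\le1/2$, so
$$P(N_{s,n}=0)\ge e^{-2\Phi_s(n)}.$$
On this event, $R_{r,n}\in\{-1,\infty\}$ and $Z_{r,n}\in\{0,\infty\}$. By Lemma 4, unless $\Phi_s(n)\to\infty$, (1) is false and normality fails.

It remains to show that $\Phi_s(n)\to\infty$ forces $\ell(x)/\log x\to\infty$. We have $\Phi_s(t)\ge(t/\lceil t\rceil)^s\Phi_s(\lceil t\rceil)\to\infty$ for real $t$. By (8),
$$\int_0^x\frac{\Phi_s(t)}t\,\mathrm dt=\sum_k\int_0^{xp_k}\frac{\lambda^{s-1}e^{-\lambda}}{s!}\,\mathrm d\lambda\le\sum_k\min\{1,xp_k\}\le C\ell(x).$$
The left side divided by $\log x$ tends to infinity, which finishes the proof. □

*Proof of Corollary 1.* For $a>0$ and large $x$,
$$L(x\ell(x)^a)^2-L(x)^2=2\int_x^{x\ell(x)^a}\rho(u)\,\frac{\mathrm du}u.\tag{16}$$
If $\rho\to0$, the right side is $o(L(x))$, so $\ell(x\ell(x)^a)\sim\ell(x)$. Since eventually $w_{r,j}\le\ell^2$, every Condition $B_{r,j}$ fails. The second part follows from Theorem 1.

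Now suppose that eventually $\rho\ge\delta>0$. By (16), for every $a>0$,
$$\liminf_{x\to\infty}\frac{\ell(x\ell(x)^a)}{\ell(x)}\ge e^{a\delta}>1.$$
Taking $a<1/s$ shows that every Condition $B_{r,j}$ holds, which gives (2). It also follows that at least $\ell(n)/C$ letters have $\ell(n)^{-a}\le\lambda_k<1$, where $C$ depends on $a$. Hence $\Phi_s(n)\ge\ell(n)^{1-as}/C$. Since $a$ is arbitrary, (9) gives $h_{r,n}=\ell(n)^{1/2+o(1)}$.

For almost sure convergence, integrating $\rho\ge\delta$ gives $L(n)^2\ge\delta\log n$ for large $n$. So eventually $\Phi_s(n)\ge(\log n)^3$. Work in the Poisson model. By (7), the letters with $\lambda_k\ge8\log n$ contribute $o(1)$ to the means of $W$ and $sN_{s,n}$. With probability $1-O(n^{-5})$, they contribute nothing to the variables themselves.

For large $n$ the remaining summands lie in $[0,8\log n]$. Chernoff's bound shows that, for fixed $\epsilon\in(0,1)$, each of $W$ and $sN_{s,n}$ differs from $s\Phi_s(n)$ by more than $\epsilon s\Phi_s(n)$ with probability at most
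$$2\exp\Big(-\frac{\epsilon^2\Phi_s(n)}{C\log n}\Big)+O(n^{-5})=O(n^{-5}).$$
The original model is the Poisson model conditioned on $\sum_ky_{k,n}=n$, an event of probability at least $1/(e\sqrt n)$. The corresponding probabilities in the original model are therefore summable. The Borel–Cantelli lemma gives $sN_{s,n}/W\to1$, and hence $R_{r,n}\to0$, almost surely. □

*Proof of Theorem 3.* Let $M=\ell_0\log\ell_0$ for large $x$, extended to a positive continuous function on $[1,\infty)$. By (4), $M$ is slowly varying and $\ell(x)-\ell(x/2)=o(M(x))$. So $M$ is an envelope for every member of $\mathcal{RV}_0(\ell;c)$. Also by (4), locally uniformly in $a$,
$$M(x\ell_0(x)^a)\sim M(x),\qquad\ell(x\ell_0(x)^a)-\ell(x)=(a+o(1))M(x).\tag{17}$$

If $c<1/(2s)$, choose $a\in(2c,1/s)$. By (17),
$$V(n\ell_0(n)^a)-V(n)\ge(a-2c+o(1))M(n).$$
The letters counted here have $\ell_0(n)^{-a}\le\lambda_k<1$. So $\Phi_s(n)\ge\ell_0(n)^{1-as}$ for large $n$. Since $\log M\sim\log\ell_0$, Lemma 6 gives the first part.

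For the second part it suffices to treat $c=1/(2s)$. Let
$$z_i=x_i\,\ell_0(x_i)^{1/s}(\log\ell_0(x_i))^2,$$
where $x_1$ is large and $x_{i+1}>2z_i$. By (17), the number $d_i$ of positions of $\ell$ in $(x_i/2,z_i)$ is asymptotic to $M(x_i)/s$. Move $m_i=\lfloor d_i/2\rfloor$ of them to $x_i$ and the others to $z_i$.

The counting function is unchanged outside these intervals. It changes by $o(M(x_i))$ on $(x_i/2,x_i)$, and by at most $d_i/2+1$ on $[x_i,z_i)$. Since $M(x)\sim M(x_i)$ uniformly on $(x_i/2,z_i)$, the resulting distribution is in $\mathcal{RV}_0(\ell;1/(2s))$. So is every distribution whose counting function differs from its own by a bounded amount.

Conditions (G1) and (G2) hold after dropping finitely many $i$, and
$$M(z_i)\Big(\frac{x_i\log m_i}{z_i}\Big)^s\sim(\log\ell_0(x_i))^{1-s}=o(\log m_i).$$
This gives (G3) with $j=1$. The result follows from Lemmas 7 and 8. □

## References

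[1] F. Ayed, M. Battiston, F. Camerlenghi, and S. Favaro (2018). On consistent estimation of the missing mass. *arXiv*:1806.09712.

[2] A. D. Barbour and A. V. Gnedin (2009). Small counts in the infinite occupancy scheme. *Electronic Journal of Probability*, 14:365–384.

[3] A. D. Barbour and P. Hall (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95(3):473–480.

[4] A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1):249–287.

[5] N. H. Bingham, C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press, Cambridge.

[6] R. Bojanić and E. Seneta (1971). Slowly varying functions and asymptotic relations. *Journal of Mathematical Analysis and Applications*, 34:302–315.

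[7] J. Chang and M. Grabchak (2023). Necessary and sufficient conditions for the asymptotic normality of higher order Turing estimators. *Bernoulli*, 29(4):3369–3395.

[8] J. Chang, M. Grabchak, and J. Zhang (2025). Confidence intervals using Turing's estimator: Simulations and applications. *arXiv*:2503.14313.

[9] A. Gnedin, B. Hansen, and J. Pitman (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171.

[10] I. J. Good (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40(3/4):237–264.

[11] M. Grabchak and Z. Zhang (2017). Asymptotic properties of Turing's formula in relative error. *Machine Learning*, 106:1771–1785.

[12] S. Karlin (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17:373–401.

[13] E. Mossel and M. I. Ohannessian (2015). On the impossibility of learning the missing mass. *arXiv*:1503.03613.

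[14] M. I. Ohannessian and M. A. Dahleh (2012). Rare probability estimation under regularly varying heavy tails. *JMLR Workshop and Conference Proceedings*, 23:21.1–21.24.

[15] C.-H. Zhang and Z. Zhang (2009). Asymptotic normality of a nonparametric estimator of sample coverage. *Annals of Statistics*, 37(5A):2582–2595.
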